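# Dimension-Free Graph Recovery for Causal Additive Models by Penalized Likelihood, without a Separation Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning the graph of an additive structural equation model with Gaussian noise by the group $\ell_0$-penalized likelihood estimator of Zhang et al. (2025). Their recovery theorem assumes a sparse super-structure and a likelihood gap between correct and incorrect orderings. With $p$ variables and $n$ samples, the gap condition can hold only if $n\gg p^2\log p$. We remove both assumptions and prove that $n\gtrsim\log p$ suffices when in-degrees are bounded and edge strengths are fixed. When out-degrees are also bounded and no edge function is nearly linear relative to its size, squared edge strengths may be of order $\log p/n+n^{-2\eta/(2\eta+1)}$, where $\eta$ is the smoothness. No estimator can improve the term $\log p/n$. The main step is to show that the likelihood gap of an incorrect graph grows linearly with the number of true edges it omits. The guarantees extend to early-stopped solutions, with an asymptotically sharp stopping threshold.

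## 1 Introduction

Score-based causal discovery selects the directed acyclic graph (DAG) that optimizes a penalized likelihood. Integer programming can solve such problems with a certificate of optimality. It is then natural to ask how many samples are needed for a certified solution to be the true graph.

This question has been studied extensively for linear models. Van de Geer and Bühlmann (2013) analyze the $\ell_0$-penalized likelihood, and Xu et al. (2025) treat early-stopped solutions of a mixed-integer program. Aragam et al. (2019) show that, for sparse graphs and equal noise variances, a globally optimal score-based estimator needs a number of samples only logarithmic in $p$.

In a causal additive model, each variable is a sum of nonlinear functions of its parents plus Gaussian noise. The graph is identifiable without equal variances (Peters et al., 2014). Bühlmann et al. (2014) prove consistency of the maximum likelihood ordering under the separation condition $\xi_p\gg\sqrt{\log p/n}$, where $p\xi_p$ is the smallest likelihood gap of an incorrect ordering.

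Zhang et al. (2025) estimate the ordering and the edges jointly through a convex mixed-integer program, and prove exact graph recovery. They keep the separation condition and assume a sparse super-structure, that is, a given edge set containing the true edges. They also require squared edge strengths of larger order than
$$(p+s_nR_n)\log p/n+s_nR_n^{-2\eta},$$
where $s_n$ bounds the number of edges and $R_n$ is the number of basis functions. These conditions exclude high-dimensional problems, even simple ones.

**Example 1.** Let $X_1=\epsilon_1$ and $X_j=\sin(X_{j-1})+\epsilon_j$ for $j\ge2$, with independent standard Gaussian noise. Exchanging the first two variables changes only two terms of the likelihood, so $p\xi_p=O(1)$. The separation condition then requires $n\gg p^2\log p$. Appendix A.1 shows that this happens for every nonempty graph. Our results recover this chain from $O(\log p)$ samples.

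This weakness of $\xi_p$ is known. Following Loh and Bühlmann (2014), Bühlmann et al. (2014, Remark 2) suggest dividing the gap of a graph by the number of nodes that miss a parent, and they take a lower bound on this ratio as an assumption. Jakobsen et al. (2022) bound the gap by local quantities for directed trees. For generalized linear DAGs, Deng et al. (2026) assume a gap and a sample size of order at least $p^4$. Guarantees also exist for other procedures, based on residual variances (Gao et al., 2020) or score matching (Rolland et al., 2022; Zhu et al., 2023). They do not describe the optimizer of the likelihood.

### 1.1 Our contributions

We prove a lower bound on the gap ratio that does not depend on $p$ (Theorem 4). It involves only the individual edge functions, and it holds against additive Gaussian models with arbitrary measurable components.

We then prove a sample version of this bound, uniformly over the search space (Theorem 1). For edges of fixed strength, it lowers the sample size of Zhang et al. from $n\gg p^2\log p$ to $n\gtrsim\log p$. It needs no separation condition, super-structure, compatibility condition or orthogonal basis. For bounded degrees it also covers vanishing edge strengths. A third case of the theorem keeps the assumptions of Zhang et al. and contains their result, up to the value of a tuning constant.

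Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

### 1.2 Notation

Graphs have node set $[p]=\{1,\dots,p\}$. The true graph $\mathcal G^\star$ has parent sets $\mathrm{pa}(j)$ and $s^\star\ge1$ edges. A candidate graph $\mathcal G$ has parent sets $S_j$ and $|\mathcal G|$ edges. We define
$$D(\mathcal G)=\{j:S_j\ne \mathrm{pa}(j)\},\qquad M(\mathcal G)=\{j:\mathrm{pa}(j)\not\subseteq S_j\}.$$
The structural Hamming distance $\mathrm{SHD}(\mathcal G)$ is the number of directed edges in exactly one of $\mathcal G$ and $\mathcal G^\star$.

We write $P_n$ for the sample average and $\|f\|_n^2=P_nf^2$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the fixed parameters $K,C_0,\eta,\underline\sigma,\overline\sigma,L,\alpha,\phi$ introduced below.

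## 2 Problem setup

### 2.1 Model

We observe $n$ independent copies of $X\in\mathbb R^p$, where
$$X_j=f_j^\star(X)+\epsilon_j,\qquad f_j^\star(X)=\sum_{k\in\mathrm{pa}(j)}f^\star_{kj}(X_k),\qquad \epsilon_j\sim\mathcal N(0,\sigma_j^{\star2}),\tag{1}$$
and the $\epsilon_j$ are independent. The density of $X$ is $\mathsf p=\prod_j\mathsf p_j$, where $\mathsf p_j$ is the conditional density of $X_j$ given its parents.

More generally, an *additive Gaussian model* on a DAG $\mathcal G$ is a density $\mathsf q=\prod_j\mathsf q_j$. Its *kernel* $\mathsf q_j$ is the $\mathcal N(g_j(x),\sigma_j^2)$ density in $x_j$, where $g_j(x)=g_{0j}+\sum_{k\in S_j}g_{kj}(x_k)$ with measurable $g_{kj}$.

### 2.2 The function class

Fix measurable basis functions with $|b_{rkj}|\le1$, and constants $C_0>0$ and $\eta>1$. Let
$$\mathcal F_{kj}=\Big\{f=\beta_0+\sum_{r\ge1}\beta_rb_{rkj}:\ \sum_{r\ge1}r^\eta|\beta_r|\le C_0,\ \ \mathbb Ef(X_k)=0\Big\}.$$
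This is the class used by Zhang et al., without their orthogonality and differentiability requirements. Its members are bounded by $2C_0$.

### 2.3 The group $\ell_0$-penalized maximum likelihood estimator

For a coefficient set $\mathcal B\subseteq\mathbb R^{R_n}$, define
$$\widehat\nu_j(S)=\min_{\beta_0\in\mathbb R,\ \beta_k\in\mathcal B}\ \Big\|X_j-\beta_0-\sum_{k\in S}\sum_{r=1}^{R_n}\beta_{rk}b_{rkj}(X_k)\Big\|_n^2+\gamma_n\sum_{k\in S}|\beta_k|^2 .$$
The estimator minimizes
$$F_n(\mathcal G)=\mathcal L_n(\mathcal G)+\lambda_n^2|\mathcal G|,\qquad \mathcal L_n(\mathcal G)=\sum_{j=1}^p\log\widehat\nu_j(S_j),$$
over a family $\mathbb G$ of DAGs. We treat two versions.

- The *unconstrained version* has $\mathcal B=\mathbb R^{R_n}$ and $0<\gamma_n\le1/2$. The cutting-plane algorithm of Zhang et al. computes it.
- The *Sobolev version* has $\mathcal B=\{\beta:\sum_r r^\eta|\beta_r|\le C_0\}$ and $\gamma_n\ge0$. Their statistical analysis uses it.

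Forcing a zero intercept at parentless nodes, as they do, changes nothing below. An *early-stopped solution* is any $\widehat{\mathcal G}^{\rm early}\in\mathbb G$ whose objective value is within $\tau^{\rm early}$ of the minimum.

## 3 Statistical Guarantees

### 3.1 Setup and assumptions

**Assumption 1 (bounded in-degree).** The family $\mathbb G$ contains $\mathcal G^\star$, and all its members have in-degree at most $K$.

**Assumption 2 (function class).** Each $f^\star_{kj}$ belongs to $\mathcal F_{kj}$, with coefficients $\beta^\star_{rkj}$.

**Assumption 3 (bounded noise variances).** For all $j$, $0<\underline\sigma\le\sigma_j^\star\le\overline\sigma$.

All three are implied by the assumptions of Zhang et al. Degree bounds are linear constraints in their program, and $\mathbb G$ may consist of all DAGs that satisfy them.

*Notation for the estimation error.* Let $a_n=\max_{k,j}\sum_{r>R_n}|\beta^\star_{rkj}|$, so that $a_n\le C_0R_n^{-\eta}$. Set
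$$e_n=\begin{cases}\{R_n\log(1/\gamma_n)+\log p\}/n+a_n^2+\gamma_n&\text{(unconstrained version)},\\ (R_n+\log p)/n+R_n^{-2\eta}+\gamma_n&\text{(Sobolev version)}.\end{cases}$$

*Notation for the signal.* Fix $L>0$, and let $\|\cdot\|_I$ be the $L_2$ norm under the uniform law on $I=[-L,L]$. The *strength* and the *nonlinearity* of a true edge are
$$\mu_{kj}=\min_a\|f^\star_{kj}-a\|_I,\qquad \kappa_{kj}=\min_{a,b}\|f^\star_{kj}(x)-a-bx\|_I .$$
Let $\mu$, $\kappa$ and $\vartheta$ be the minima of $\mu_{kj}$, $\kappa_{kj}$ and $\kappa_{kj}/\mu_{kj}$ over the true edges. We take each to be positive where it is used. Note that $\kappa/(2C_0)\le\vartheta\le1$. Let $V_{\min}$ be the minimum of $\operatorname{Var}f^\star_{kj}(X_k)$ over the true edges.

*Notation for separation.* The following is needed only in case (C) below. Let $\nu_j(S)$ be the infimum of $\mathbb E\{X_j-\sum_{k\in S}f_k(X_k)\}^2$ over $f_k\in\mathcal F_{kj}$. With $\min\emptyset=\infty$, define
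$$\xi=\frac1p\min\Big\{\sum_j\log\frac{\nu_j(S_j)}{\sigma_j^{\star2}}:\ \mathcal G\in\mathbb G,\ \mathcal G\cup\mathcal G^\star\text{ has a directed cycle}\Big\}.$$
*Compatibility* means that, for some fixed $\phi>0$ and every $j$,
$$\operatorname{Var}\sum_{k\ne j}f_k(X_k)\ge\phi^2\sum_{k\ne j}\operatorname{Var}f_k(X_k)$$
whenever each $f_k$ is a multiple of a member of $\mathcal F_{kj}$.

### 3.2 Graph recovery results

**Theorem 1.** Under Assumptions 1–3, there are constants $c,C>0$ with the following property. Define $\rho$ by any one of three cases.

- **(A)** All graphs in $\mathbb G$ have out-degree at most $K$, and $\rho=c\,\vartheta^\alpha\kappa^2$ for an arbitrary fixed $\alpha\in(0,1]$.
- **(B)** No further condition is imposed, and $\rho=\exp(-C\mu^{-5})$.
- **(C)** The Sobolev version is used, compatibility holds, $\xi\ge C\sqrt{\log p/n}$, and $\rho=c\min\{V_{\min},\,p\xi/s^\star\}$.

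If $Ce_n<\lambda_n^2\le\rho$, then with probability at least $1-2/p$,
$$F_n(\mathcal G)-F_n(\mathcal G^\star)\ \ge\ (\lambda_n^2-Ce_n)\,\mathrm{SHD}(\mathcal G)\qquad\text{for all }\mathcal G\in\mathbb G.\tag{2}$$
On this event:

1. The true graph is the unique minimizer of $F_n$.
2. Every early-stopped solution satisfies $\mathrm{SHD}(\widehat{\mathcal G}^{\rm early})\le\tau^{\rm early}/(\lambda_n^2-Ce_n)$. In particular, it equals $\mathcal G^\star$ if $\tau^{\rm early}<\lambda_n^2-Ce_n$.

The proof is in Appendix D. In cases (A) and (B), the conditions involve the dimension only through $\log p$, and they do not involve the number of edges. Since (2) is uniform, it also covers any data-dependent restriction of $\mathbb G$ that retains $\mathcal G^\star$. Appendix A.2 derives the theorem of Zhang et al. from case (C).

**Corollary 2.** Suppose Assumptions 1–3 hold and $V_{\min}\ge v_0>0$. There are constant choices of $R_n$ and of $\gamma_n,\lambda_n,\tau^{\rm early}>0$ such that, whenever $n\ge C\log p$, with probability at least $1-2/p$ every early-stopped solution equals $\mathcal G^\star$. The constants may depend on $v_0$.

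No nonlinearity condition appears here because a bounded nonconstant function cannot be linear.

For weak edges, consider case (A) with the Sobolev version, $R_n\asymp n^{1/(2\eta+1)}$ and $\gamma_n\le1/n$. If $\vartheta$ is bounded below, a valid $\lambda_n$ exists as soon as
$$\mu^2\ \ge\ C\big\{\log p/n+n^{-2\eta/(2\eta+1)}\big\}.\tag{3}$$
For arbitrary $\vartheta$, the same condition with $\kappa^{2+\alpha}$ in place of $\mu^2$ suffices. A standard application of Fano's inequality shows that the first term is necessary.

**Proposition 3.** Let $p\ge17$ and $0<a\le1$. Consider the $p-1$ models with unit noise variances and a single edge $1\to j$, with $f^\star_{1j}(x)=a(\cos x-e^{-1/2})$. They have $\vartheta=1$ and $\kappa=\mu\asymp a$. If $na^2\le\frac12\log(p-1)$, every estimator of the graph errs with probability at least $1/2$ in one of these models.

Thus (3) is minimax optimal up to a constant when $\log p\gtrsim n^{1/(2\eta+1)}$. Case (A) is also optimal for the unconstrained version with $\gamma_n=1/n$ when $\vartheta$ is bounded below, the true expansions have bounded length, and $\log n\lesssim\log p$.

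The slope in (2) is sharp as well. Every supergraph of $\mathcal G^\star$ satisfies $F_n(\mathcal G)-F_n(\mathcal G^\star)\le\lambda_n^2\,\mathrm{SHD}(\mathcal G)$. So if $\mathbb G$ allows one edge to be added to $\mathcal G^\star$ and $e_n=o(\lambda_n^2)$, the threshold on $\tau^{\rm early}$ for exact recovery is $(1-o(1))\lambda_n^2$.

### 3.3 Linear growth of the likelihood gap

The following population result replaces the separation condition.

**Theorem 4.** Suppose Assumptions 1–3 hold. Let $\mathsf q$ be any additive Gaussian model on $\mathcal G\in\mathbb G$ whose variances lie in a fixed compact subset of $(0,\infty)$, on which the constants may depend.

1. If $\mathcal G$ and $\mathcal G^\star$ have out-degree at most $K$, then $\mathrm{KL}(\mathsf p\,\|\,\mathsf q)\ge c\,\vartheta^\alpha\kappa^2\,|M(\mathcal G)|$ for any fixed $\alpha\in(0,1]$.
2. For arbitrary out-degrees, $\mathrm{KL}(\mathsf p\,\|\,\mathsf q)\ge\exp(-C\mu^{-5})\,|M(\mathcal G)|$.

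At most $p^{(K+1)m}$ graphs differ from $\mathcal G^\star$ at $m$ nodes. Each such node either misses a parent, and pays through Theorem 4, or has extra parents, and pays through the penalty. A cost per node of order $e_n$ therefore suffices for a union bound.

The proof is in Appendix C. For Part 1, we compare the two log-densities on a wide box, where bounded functions are small relative to the coordinates. For Part 2, we show that omitting a parent leaves a conditional density whose two tails cannot belong to the same Gaussian.

## 4 Discussion

For bounded edge functions and Gaussian noise, the penalized likelihood recovers a sparse causal additive model from logarithmically many samples, and the likelihood separation that it needs follows from the model.

Several questions remain. The constants in our proofs are large and grow quickly with $K$, $C_0$ and $1/\alpha$. We do not know whether the factor $\vartheta^\alpha$ can be removed, or whether the rate of case (A) holds for unbounded out-degrees. We do not claim that the nonparametric term in (3) is optimal. Finally, the results concern the accuracy of a certified solution and do not bound the time needed to compute it.

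## A Discussion and implications of assumptions

### A.1 The size of the separation

Given a super-structure $E^\circ$ and an ordering $\pi$, let $S_j^\pi$ be the set of $k$ that precede $j$ and satisfy $(k,j)\in E^\circ$. Zhang et al. define $p\xi_p$ as the minimum of $\sum_j\log\{\nu_j(S^\pi_j)/\sigma_j^{\star2}\}$ over incorrect orderings.

Take a node $j$ with a parent, and let $k$ be its last parent in a true ordering. The edge $k\to j$ is the only directed path from $k$ to $j$, so contracting it leaves a DAG. Hence some true ordering places $k$ immediately before $j$.

Exchange these two nodes. The new ordering is incorrect, but every node except $j$ is still preceded by all its parents, and $j$ loses only $k$. Therefore
$$p\xi_p\le\log\{1+\operatorname{Var}f^\star_{kj}(X_k)/\sigma_j^{\star2}\}\le4C_0^2/\underline\sigma^2 .$$
Their Assumption 6 includes $p\sqrt{\log p/n}=o(p\xi_p)$, which thus forces $n\gg p^2\log p$.

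### A.2 Relation to the earlier recovery theorem

Let $\mathbb G$ consist of the DAGs in $E^\circ$ with at most $s_n$ edges. If $\mathcal G\cup\mathcal G^\star$ has a cycle, every ordering $\pi$ of $\mathcal G$ is incorrect and satisfies $S_j\subseteq S_j^\pi$. Hence $\xi\ge\xi_p$.

Write $\delta_{n,p}$ for the signal level of Zhang et al. Their hypotheses give compatibility and
$$\xi\gg\sqrt{\log p/n},\qquad p\xi/s^\star\gg\delta_{n,p},\qquad V_{\min}\gtrsim\delta_{n,p},\qquad e_n=o(\delta_{n,p}).$$
Case (C) then gives both of their conclusions for $\lambda_n^2\in[c_l\delta_{n,p},c_u\delta_{n,p}]$, with $c_u$ a sufficiently small constant.

### A.3 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* Each $X_k$ has a density bounded by $C$, and $|X_k-\epsilon_k|\le2KC_0$. For every true edge,
$$v_0\le CL\mu_{kj}^2+16C_0^2\,\mathbb P(|\epsilon_k|>L-2KC_0).$$
Choose $L$ so that the last term is at most $v_0/2$. Then $\rho$ in case (B) is at least a constant $\rho_0>0$. Take $\lambda_n^2=\rho_0$ and $\tau^{\rm early}=\rho_0/4$. Take $R_n$ to be a large constant and $\gamma_n$ a small one. Then $Ce_n\le\rho_0/2$ once $n/\log p$ is large enough, and Theorem 1 applies. $\square$

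*Proof of Proposition 3.* The models satisfy our assumptions with $b_{rkj}(x)=\cos(rx)$ and $K=C_0=1$. The edge function is even, so $\kappa=\mu\asymp a$. Each model has divergence at most $a^2/2$ from $\mathcal N(0,I_p)$. By Fano's inequality, the average error probability is at least $1-(na^2/2+\log2)/\log(p-1)\ge1/2$. $\square$

## B Preliminary results

### B.1 Lemmas on densities and likelihood ratios

Put $B=2KC_0$, so that $|f_j^\star|\le B$. Let $\varphi_j$ be the $\mathcal N(0,\sigma_j^{\star2})$ density.

**Lemma 5.** For $S\subseteq[p]$, generate $\widetilde X$ from (1) with the equations for $S$ replaced by $\widetilde X_S=x_S$. The density of $X_S$ is
$$\mathsf p(x_S)=\mathbb E\prod_{i\in S}\varphi_i\big(x_i-f_i^\star(\widetilde X)\big),\tag{4}$$
and the $i$th factor lies between $\varphi_i(x_i)e^{-C(1+|x_i|)}$ and $\varphi_i(x_i)e^{C(1+|x_i|)}$. If $|S|$ is bounded by a constant and $j\notin S$, then:

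1. $\mathsf p(x_S)\ge\exp\{-C(1+|x_S|^2)\}$.
2. $\mathsf p(x_j\mid x_S)\le\varphi_j(x_j)\exp\{C(1+|x_j|+|x_S|)\}$.
3. $\mathbb P(|X_j-g(X_S)|\le t)\le Ct$ for all measurable $g$ and all $t>0$.

*Proof.* For fixed $x_S$, the product $\prod_{i\notin S}\mathsf p_i$ is the density of $\widetilde X_{S^c}$, which gives (4). The bounds on the factors follow from $|f^\star_i|\le B$. They give claim 1 directly, and claim 2 by taking a ratio. They also show that $\mathsf p(x_j,x_S)\le C\prod_{i\in S}\varphi_i(x_i)e^{C|x_i|}$. Integrating this over $\{|x_j-g(x_S)|\le t\}$ gives claim 3. $\square$

A *log ratio* is a function $\ell=\log\{\mathsf p(x_J\mid x_S)/\mathsf r(x_J\mid x_S)\}$, where $J$ and $S$ are disjoint and $\mathsf r$ is a positive conditional density. Define
$$\mathcal H(\ell)=\mathbb E\big(1-e^{-\ell(X)/2}\big)^2 .$$
This is the squared Hellinger distance $\int(\sqrt{\mathsf p}-\sqrt{\mathsf r})^2$ between the two conditional densities, averaged over $X_S$. The next bound is classical, as is its use with a finite family of densities (see, e.g., Barron and Cover, 1991).

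**Lemma 6.** Every log ratio satisfies $c\,\mathbb E\min(\ell^2,1)\le\mathcal H(\ell)\le\mathbb E\ell$, and
$$\mathbb P\{P_n\ell\le\mathcal H(\ell)-2t/n\}\le e^{-t}\qquad\text{for all }t>0 .$$

*Proof.* The first inequality holds pointwise. Since $\mathbb Ee^{-\ell}=1$, we have $\mathbb Ee^{-\ell/2}=1-\mathcal H(\ell)/2\le e^{-\mathcal H(\ell)/2}$. Jensen's inequality gives the second inequality. Markov's inequality applied to $e^{-nP_n\ell/2}$ gives the tail bound. $\square$

For an additive Gaussian model $\mathsf q$ on $\mathcal G$, we use two local log ratios:
$$\ell_j=\log\frac{\mathsf p(x_j\mid x_{S_j})}{\mathsf q_j(x_j\mid x_{S_j})},\qquad \ell_j'=\log\frac{\mathsf p(x_j\mid x_{-j})}{\mathsf q(x_j\mid x_{-j})}.$$
The second part of the next lemma uses the coding sets of Besag (1974).

**Lemma 7.**

1. There is a density $\widetilde{\mathsf q}$ such that $\log(\mathsf p/\mathsf q)=\log(\mathsf p/\widetilde{\mathsf q})+\sum_j\ell_j$.
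2. If $\mathcal G$ and $\mathcal G^\star$ have in-degree and out-degree at most $K$, there are a density $\widetilde{\mathsf q}'$ and a set $J\subseteq[p]$ such that
$$\log(\mathsf p/\mathsf q)=\log(\mathsf p/\widetilde{\mathsf q}')+\sum_{j\in J}\ell'_j,\qquad\sum_{j\in J}\mathcal H(\ell_j')\ge c\sum_{j=1}^p\mathcal H(\ell_j').$$

*Proof.* For claim 1, take $\widetilde{\mathsf q}=\prod_j\mathsf p(x_j\mid x_{S_j})$, which is a density because $\mathcal G$ is acyclic.

For claim 2, link two nodes if they appear together in a kernel of $\mathsf p$ or of $\mathsf q$. Each node has at most $2K(K+1)$ links. Greedy coloring splits $[p]$ into $2K(K+1)+1$ classes without internal links. Let $J$ be the class with the largest sum of $\mathcal H(\ell'_j)$.

Under both densities, the conditional density of $x_J$ given $x_{J^c}$ is the product over $j\in J$ of the conditional densities of $x_j$ given $x_{-j}$. So we may take $\widetilde{\mathsf q}'=\mathsf q(x_{J^c})\,\mathsf p(x_J\mid x_{J^c})$. $\square$

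### B.2 Events that hold with high probability

In this subsection, $e_n$ is below a sufficiently small constant.

**Lemma 8.** There is a deterministic family $\mathcal Q$ of additive Gaussian kernels, each labeled by its node and parent set, with variances in $[c,C]$ and $\log|\mathcal Q|\le Cne_n$. In the Sobolev version, their mean functions are bounded by $C$. With probability at least $1-1/(2p)$, the following hold for all $j$.

1. $\|X_j\|_n\le C$ and $\widehat\nu_j(\mathrm{pa}(j))\le\|\epsilon_j\|_n^2+Ce_n$.
2. For each $S\subseteq[p]\setminus\{j\}$ with $|S|\le K$, some $\mathsf q_j\in\mathcal Q$ with label $(j,S)$ satisfies
$$\log\widehat\nu_j(S)-\log\widehat\nu_j(\mathrm{pa}(j))\ge2P_n\log(\mathsf p_j/\mathsf q_j)-Ce_n .$$

*Proof.* Write $R=R_n$.

***Step I: the true parent set.*** By the chi-squared tail bound, $\max_j\|\epsilon_j\|_n^2\le2\overline\sigma^2$ except with probability $pe^{-n/8}\le1/(6p)$. On this event, $\|X_j\|_n\le C$.

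Let $d_j=\sum_{k\in\mathrm{pa}(j)}\sum_{r>R}\beta^\star_{rkj}b_{rkj}(X_k)$. It is independent of $\epsilon_j$, and $|d_j|\le Ka_n$. By the Gaussian tail bound, except with probability $1/(6p)$,
$$|P_n\epsilon_jd_j|\le Ca_n\sqrt{\log p/n}\le Ce_n\qquad\text{for all }j.$$
The truncated true coefficients are feasible, so $\widehat\nu_j(\mathrm{pa}(j))\le\|\epsilon_j+d_j\|_n^2+KC_0^2\gamma_n$. This proves claim 1. Using $\log x\le\log\sigma_j^{\star2}+x/\sigma_j^{\star2}-1$, we also obtain
$$\log\widehat\nu_j(\mathrm{pa}(j))\le-2P_n\log\mathsf p_j-\log(2\pi e)+Ce_n.\tag{5}$$

***Step II: rounding.*** Put $h=\sqrt{\gamma_n/R}$ in the unconstrained version and $h=R^{-\eta-1/2}$ in the Sobolev version. In both, $Rh^2\le e_n$.

Round each coefficient of the fit defining $\widehat\nu_j(S)$, including the intercept, to an adjacent point of $h\mathbb Z$. Do so at random, independently and without bias. Since $|b_{rkj}|\le1$, the expected mean squared residual increases by at most $(KR+1)h^2$. Hence some rounded function $g$ satisfies
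$$\|X_j-g\|_n^2\le\widehat\nu_j(S)+Ce_n.\tag{6}$$

We now count the possible outcomes. For weights $0<t_r\le1$, the number of integer vectors with $\sum_rt_r|i_r|\le t$ is at most
$$e^t\prod_r\sum_{i\in\mathbb Z}e^{-t_r|i|}\le e^t\prod_r(3/t_r).$$
The fitted intercept is bounded by $\|X_j\|_n$ plus the $\ell_1$ norm of the other coefficients.

In the unconstrained version, $\gamma_n\sum_k|\widehat\beta_k|^2\le\widehat\nu_j(S)\le\|X_j\|_n^2\le C$. The full coefficient vector thus has $\ell_1$ norm at most $C\sqrt{R/\gamma_n}$. Its rounding $h\,i$ satisfies $\gamma_n\|i\|_1\le CR$, which leaves at most $\exp\{CR\log(1/\gamma_n)\}$ possibilities.

In the Sobolev version, each rounded block satisfies $\sum_r(r/R)^\eta|i_r|\le R+C_0\sqrt R$. This leaves at most $e^{CR}3^R(R^R/R!)^\eta\le e^{C'R}$ possibilities per block, and $C/h$ for the intercept. Moreover, $\|g\|_\infty\le C+(KR+1)h\le C'$, and we retain only functions obeying this bound.

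There are at most $p^{K+1}$ labels $(j,S)$. In both versions, $g$ therefore lies in a deterministic family of size at most $e^{Cne_n}$.

***Step III: variances.*** By Lemma 5(3), there is a constant $t_0>0$ such that $\mathbb P(|X_j-g|>t_0)\ge1/2$ for each $g$ in this family. By Hoeffding's inequality, $\|X_j-g\|_n^2\ge t_0^2/4$ for all of them, except with probability $e^{Cne_n-n/8}\le1/(6p)$. Then (6) gives $\widehat\nu_j(S)\ge c$.

Form $\mathcal Q$ by combining the mean functions with a grid of variances of spacing $h^2$ in $[t_0^2/4,C]$. The bound $\log|\mathcal Q|\le Cne_n$ still holds. Let $\mathsf q_j$ have the mean $g$ from (6) and the smallest grid variance $\sigma^2\ge\|X_j-g\|_n^2$. Then
$$-2P_n\log\mathsf q_j-\log(2\pi e)\le\log\sigma^2\le\log\widehat\nu_j(S)+Ce_n .$$
Together with (5), this proves claim 2. $\square$

A *grid model* is an additive Gaussian model on some $\mathcal G\in\mathbb G$ with $\mathsf q_j\in\mathcal Q$ for $j\in D(\mathcal G)$ and $\mathsf q_j=\mathsf p_j$ otherwise.

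**Lemma 9.** With probability at least $1-1/(2p)$, for every grid model the quantity $P_n\log(\mathsf p/\mathsf q)+Ce_n|D(\mathcal G)|$ is at least each of the following:

1. $\sum_j\mathcal H(\ell_j)$.
2. $c\sum_j\mathcal H(\ell_j')$, in case (A).
3. $\sum_{j\in D(\mathcal G)}\mathcal H(\log(\mathsf p_j/\mathsf q_j))$, if $\mathcal G\cup\mathcal G^\star$ is acyclic.

*Proof.* Let $N=|\mathcal Q|+p$, so that $\log N\le Cne_n$. Let $m=|D(\mathcal G)|$. The case $m=0$ is trivial, and for each $m\ge1$ there are at most $N^m$ grid models.

Apply Lemma 6 with $t=m\log(16pN)$ to the terms $\log(\mathsf p/\widetilde{\mathsf q})$ and $\log(\mathsf p/\widetilde{\mathsf q}')$ of Lemma 7. All their sample averages are at least $-Cme_n$, except with probability $2\sum_{m\ge1}(16p)^{-m}\le1/(4p)$.

Next consider the local terms. The function $\ell_j$ is determined by one kernel. In case (A), $\ell_j'$ is determined by the kernels of $j$ and its at most $K$ children. If $\mathcal G\cup\mathcal G^\star$ is acyclic, $S_j$ contains no true descendant of $j$. Then $\mathsf p_j=\mathsf p(x_j\mid x_{S_j\cup\mathrm{pa}(j)})$, so $\log(\mathsf p_j/\mathsf q_j)$ is also a log ratio.

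Over all grid models, at most $3N^{K+1}$ local terms arise. By Lemma 6, each satisfies $P_n\ell\ge\mathcal H(\ell)-Ce_n$, except with total probability $1/(4p)$.

Finally, $\ell_j=0$ for $j\notin D(\mathcal G)$. Also, $\log(\mathsf p/\mathsf q)=\sum_{j\in D(\mathcal G)}\log(\mathsf p_j/\mathsf q_j)$ depends on at most $(2K+1)m$ coordinates, and $\ell'_j=0$ for all other coordinates. So this decomposition and the two in Lemma 7 each have at most $Cm$ nonzero local terms. Summing the bounds proves the claims. $\square$

## C Proof of Theorem 4

We prove two local statements. Under the conditions of Part 1,
$$\mathcal H_{\rm tot}:=\sum_j\{\mathcal H(\ell_j)+\mathcal H(\ell_j')\}\ \ge\ c\,\vartheta^\alpha\kappa^2|M(\mathcal G)|.\tag{7}$$
For arbitrary out-degrees,
$$\mathcal H(\ell_j)\ge\exp(-C\mu^{-5})\qquad\text{for every }j\in M(\mathcal G).\tag{8}$$
Theorem 4 follows by taking expectations in Lemma 7 and using $\mathbb E\ell\ge\mathcal H(\ell)\ge0$ for each log ratio.

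### C.1 Proof of Theorem 4 Part 1

Let $T\ge1+L+B$ be a large constant, which is fixed in Steps III and V. In this proof, $c$ and $C$ do not depend on $T$, while $C_T$ may.

Let $U_1,\dots,U_p$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Recursively along a true ordering, define
$$m_j=\mathbb Ef_j^\star(Y),\qquad Y_j=m_j+TU_j .$$
The $Y_j$ are independent. Since $|m_j|\le B$, the range of $Y_j$ contains $I$ and lies in $[-3T,3T]$. By Lemma 5(1), every nonnegative function $f$ of a bounded number of coordinates satisfies
$$\mathbb Ef(Y)\le C_T\,\mathbb Ef(X).\tag{9}$$
We write $Y^{(k)}$ for $Y$ with its $k$th coordinate resampled independently.

***Step I: clipping the competing functions.*** By Lemma 5(2), there is $s=C\sqrt T$ such that $\mathbb P(|X_j|>s\mid X_{S_j}=x_{S_j})\le1/4$ for all $x_{S_j}\in[-3T,3T]^{S_j}$.

If $|g_j(x)|>s$, then $\mathsf q_j$ gives $[-s,s]$ mass at most $1/2$. The two conditional laws are then at total variation distance at least $1/4$, and hence at squared Hellinger distance at least $1/16$. By (9),
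$$\mathbb P(|g_j(Y)|>s)\le C_T\mathcal H(\ell_j).$$
Adjust the intercept so that each $g_{kj}(Y_k)$ has median zero. Symmetrization gives
$$\mathbb P(|g_{kj}(Y_k)|>2s)\le2\,\mathbb P(|g_j(Y)-g_j(Y^{(k)})|>2s)\le4\,\mathbb P(|g_j(Y)|>s).$$

If $|g_{0j}|\le(2K+1)s$, obtain $\bar g_j$ from $g_j$ by clipping each $g_{kj}$ to $[-2s,2s]$. Otherwise, at every point either $|g_j|>s$ or some $|g_{kj}|>2s$. In that case $C_T\mathcal H(\ell_j)\ge1$, and we set $\bar g_j=0$. In both cases, the intercept and components of $\bar g_j$ are bounded by $C\sqrt T$, and
$$\mathbb P\{\bar g_j(Y)\ne g_j(Y)\}\le C_T\mathcal H(\ell_j).\tag{10}$$

***Step II: a variance bound.*** Define
$$\Psi(x)=\sum_j\frac{(x_j-f_j^\star(x))^2}{\sigma_j^{\star2}}-\sum_j\frac{(x_j-\bar g_j(x))^2}{\sigma_j^2}.$$
With $g_j$ in place of $\bar g_j$, this would equal $-2\log(\mathsf p/\mathsf q)$ up to a constant. Let $J_k$ consist of $k$ and its children in $\mathcal G$. If $\bar g_j=g_j$ at both $Y$ and $Y^{(k)}$ for all $j\in J_k$, then
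$$\Psi(Y)-\Psi(Y^{(k)})=-2\{\ell_k'(Y)-\ell_k'(Y^{(k)})\}.$$
By the degree bounds, the left side is always at most $C_T$ in absolute value, and $\ell'_k$ depends on a bounded number of coordinates. So (9), (10) and Lemma 6 give
$$\mathbb E\{\Psi(Y)-\Psi(Y^{(k)})\}^2\le C_T\Big\{\mathcal H(\ell_k')+\sum_{j\in J_k}\mathcal H(\ell_j)\Big\}.$$
The Efron–Stein inequality states that $\operatorname{Var}\Psi(Y)\le\frac12\sum_k\mathbb E\{\Psi(Y)-\Psi(Y^{(k)})\}^2$ for independent coordinates (Boucheron et al., 2013, Theorem 3.1). Each $j$ lies in at most $K+1$ sets $J_k$. Hence
$$\operatorname{Var}\Psi(Y)\le C_T\mathcal H_{\rm tot}.\tag{11}$$

***Step III: a stable parameterization.*** A *field* is a random vector $a=\sum_ka^k(U_k)$, where each $a^k$ is bounded, $\mathbb R^p$-valued and has mean zero. Put $\|a\|^2=\sum_k\mathbb E|a^k(U_k)|^2$, and write $\|a_j^k\|$ for the $L_2$ norm of one entry. Let $[a]$ be the supremum over $u$ of the operator norm of the matrix with columns $a^1(u_1),\dots,a^p(u_p)$. The vector $U$ is itself a field, with $[U]=\sqrt3$.

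For fields $a,b$, a matrix $Q$ and a vector $\zeta$,
$$\begin{gathered}[Qb]\le\|Q\|_{\rm op}[b],\qquad\|Qb\|\le\|Q\|_F[b],\\ \operatorname{Var}(\zeta^\top b)\le|\zeta|^2[b]^2,\qquad\operatorname{Var}(a^\top b)\le2\|a\|^2[b]^2 .\end{gathered}\tag{12}$$
The first three bounds follow from the definitions. For the last, the terms $a^k(U_k)^\top b^l(U_l)$ with different index sets $\{k,l\}$ are uncorrelated. The variance is therefore at most $2\sum_k\mathbb E\sum_l\{a^k(U_k)^\top b^l(U_l)\}^2\le2\|a\|^2[b]^2$.

Project each centered function $f^\star_{kj}(Y_k)/T$ and $\bar g_{kj}(Y_k)/T$ onto $U_k$. By the choice of $m_j$, this gives
$$\frac{Y-f^\star(Y)}T=U-AU-z,\qquad\frac{Y-\bar g(Y)}T=U-A'U-z'-\zeta_0 .$$
Here $\zeta_0$ is a constant vector, and $z,z'$ are fields whose entries $z^k_j,z'^k_j$ are orthogonal to $1$ and $U_k$. The entries $A_{jk},z_j^k$ vanish unless $k\in\mathrm{pa}(j)$, and $A'_{jk},z'^k_j$ vanish unless $k\in S_j$.

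Put $\varepsilon=T^{-1/2}$. All these entries are bounded by $C\varepsilon$, with at most $K$ nonzero entries in each row and column. Hence $\|A\|_{\rm op}$, $\|A'\|_{\rm op}$, $[z]$ and $[z']$ are at most $C\varepsilon$.

Let $\Lambda=\operatorname{diag}(\sigma_j^{\star-2})$ and $\Lambda'=\operatorname{diag}(\sigma_j^{-2})$. Define
$$\Omega=(I_p-A)^\top\Lambda(I_p-A),\qquad w=(I_p-A)^{-1}z,$$
and define $\Omega',w'$ in the same way from $A',\Lambda',z'$. The field $w$ is an analogue of the quantity $(\mathrm DF)^{-1}\partial_k^2F$ with which Rothenhäusler et al. (2018) characterize the causal orderings compatible with a given distribution.

For large $T$, the quantities $[w]$, $[w']$ and $\|\Omega'-\Lambda'\|_{\rm op}$ are at most $C\varepsilon\le1$. Since $w=\sum_{i\ge0}A^iz$, the entry $w_l^k$ vanishes unless $l$ is a strict descendant of $k$ in $\mathcal G^\star$. The same holds for $w'$ and $\mathcal G$.

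Put $\Delta=\Omega-\Omega'$, $v=w'-w$ and $\zeta=(I_p-A')^\top\Lambda'\zeta_0$. Up to an additive constant,
$$T^{-2}\Psi(Y)=(U-w)^\top\Omega(U-w)-(U-w')^\top\Omega'(U-w')+2\zeta^\top(U-w')=\Phi_0+\Phi_1,$$
where
$$\begin{aligned}\Phi_0&=U^\top\Delta U+2v^\top\Lambda'U+2\zeta^\top U,\\ \Phi_1&=\{\Delta(w-2U)\}^\top w+v^\top\{2(\Omega'-\Lambda')U-\Omega'(w+w')\}-2\zeta^\top w'.\end{aligned}$$

We have $v_k^k=0$, and $v_j^k$ is orthogonal to $1$ and $U_k$. So the variables $U_j$, $U_j^2$, $U_jU_k$ for $j<k$, and $U_jv_j^k(U_k)$ for $j\ne k$, are mutually uncorrelated. With $\Theta=\|\Delta\|_F^2+\|v\|^2+|\zeta|^2$, it follows that $\operatorname{Var}\Phi_0\ge c\,\Theta$. On the other hand, (12) gives $\operatorname{Var}\Phi_1\le C\varepsilon^2\Theta$. For large $T$, combining these bounds with (11) yields
$$\|\Delta\|_F^2+\|v\|^2\le C_T\mathcal H_{\rm tot}.\tag{13}$$

***Step IV: reversed edges.*** On $I$, each true edge function has the form
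$$f^\star_{kj}(x)=\text{const}+A_{jk}x+Tz_j^k\big((x-m_k)/T\big).$$
The last term has $\|\cdot\|_I$ norm at most $C_T\|z_j^k\|$. This bounds $\kappa_{kj}$, and it also gives $|A_{jk}|L/\sqrt3\le\mu_{kj}+C_T\|z^k_j\|$. Since $\mu_{kj}\le\kappa_{kj}/\vartheta$, we obtain
$$\kappa\le C_T\|z_j^k\|,\qquad|A_{jk}|\le C_T\vartheta^{-1}\|z_j^k\|\qquad\text{for all }k\in\mathrm{pa}(j).\tag{14}$$

Fix an ordering $\pi$ of $\mathcal G$. Call a true edge $k\to j$ *reversed* if $j$ precedes $k$ in $\pi$. Let $M_0$ be the set of nodes with a reversed incoming edge. Let $A^{\rm rev}$ retain only those entries of $A$ that belong to reversed edges.

Fix $j\in M_0$. List its reversed parents as $k_1,k_2,\dots$, from last to first in a true ordering. For $k=k_a$, we have
$$z_j^k=w_j^k-\sum_{l\in\mathrm{pa}(j)}A_{jl}w_l^k .$$
The entries $w_l^k$ on the right are of three kinds.

- If $l=j$, or $l$ is a parent that is not reversed, then $l$ precedes $k$ in $\pi$. So $w'^k_l=0$ and $w_l^k=-v_l^k$.
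- If $l=k_b$ with $b\ge a$, then $l$ is not a strict descendant of $k$ in $\mathcal G^\star$. So $w_l^k=0$.
- If $l=k_b$ with $b<a$, we use $\|w^k_l\|\le[w]\le1$.

With $N_j=\sum_{k\in\mathrm{pa}(j)}\sum_{l\in\mathrm{pa}(j)\cup\{j\}}\|v_l^k\|$, it follows that
$$\|z_j^{k_a}\|\le N_j+\sum_{b<a}|A_{jk_b}|.$$
Taking $a=1$ and using (14) gives $\kappa\le C_TN_j$. Induction on $a\le K$ gives $|A_{jk_a}|\le C_T\vartheta^{-a}N_j$. Each pair $(k,l)$ appears in at most $K$ of the sums $N_j$, so $\sum_jN_j^2\le C\|v\|^2$. Therefore
$$\kappa^2|M_0|\le C_T\|v\|^2,\qquad\|A^{\rm rev}\|_F\le C_T\vartheta^{-K}\|v\|.\tag{15}$$

***Step V: the remaining omitted edges.*** A reversed edge may affect the coefficients at distant nodes. We control this effect with weights. Put $t=(4K)^{K/\alpha}$ and $r=\lceil\alpha\log(1/\vartheta)/\log(4K)\rceil$, so that
$$t^{-r}\le\vartheta^K,\qquad(4K)^r\le4K\vartheta^{-\alpha}.$$
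The undirected graph underlying $\mathcal G\cup\mathcal G^\star$ has degree at most $4K$. Let $d(j)$ be the distance in this graph from $j$ to the nearest endpoint of a reversed edge, possibly infinite. There are at most $(K+1)|M_0|$ such endpoints. By (15),
$$\kappa^2\,|\{j:d(j)<r\}|\le\kappa^2(K+1)(4K)^r|M_0|\le C_T\vartheta^{-\alpha}\|v\|^2.\tag{16}$$

Let $W$ be diagonal with $W_{jj}=t^{\min(d(j),r)-r}$. The weights are at most one, and those of adjacent nodes differ by a factor of at most $t$. They equal $t^{-r}$ at the endpoints of reversed edges, and one where $d(j)\ge r$.

Put $E=A-A'$ and $\Gamma=\Lambda-\Lambda'$. Expanding $\Omega-\Omega'$ gives
$$\begin{aligned}\Delta&=\Gamma-\Lambda'E-E^\top\Lambda'+Q,\\ Q&=-\Gamma A-A^\top\Gamma(I_p-A)+E^\top\Lambda'A+A'^\top\Lambda'E.\end{aligned}\tag{17}$$
Because adjacent weights are comparable, $WA^\top W^{-1}$ and $WA'^\top W^{-1}$ have operator norm at most $Ct\varepsilon$, and $\|WE^\top\|_F\le t\|WE\|_F$. Hence
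$$\|WQ\|_F\le Ct\varepsilon\,(\|W\Gamma\|_F+\|WE\|_F).$$

Now read (17) entry by entry. On the diagonal, $\Gamma_{jj}=\Delta_{jj}-Q_{jj}$. If $k$ precedes $j$ in $\pi$, then $A'_{kj}=0$, so
$$E_{kj}=A^{\rm rev}_{kj},\qquad\Lambda'_{jj}E_{jk}=Q_{jk}-\Delta_{jk}-\Lambda'_{kk}A^{\rm rev}_{kj}.$$
These identities cover all entries of $\Gamma$ and $E$, and they give
$$\|W\Gamma\|_F+\|WE\|_F\le C\big(\|\Delta\|_F+\|WQ\|_F+t^{-r}\|A^{\rm rev}\|_F\big).$$
Since $t$ depends only on $K$ and $\alpha$, we can fix $T$ so large that the term $\|WQ\|_F$ is absorbed on the left. By (15),
$$\|WE\|_F\le C_T(\|\Delta\|_F+\|v\|).$$

Finally, $z-z'=-Ew-(I_p-A')v$. So (12) gives $\|W(z-z')\|\le C_T(\|\Delta\|_F+\|v\|)$. If $j\in M(\mathcal G)$ and $d(j)\ge r$, then $W_{jj}=1$ and $z'^k_j=0$ for some true parent $k$. By (14),
$$\kappa^2\,|\{j\in M(\mathcal G):d(j)\ge r\}|\le C_T(\|\Delta\|_F^2+\|v\|^2).$$
Adding (16) and applying (13) proves (7). $\square$

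### C.2 Proof of Theorem 4 Part 2

Fix $j\in M(\mathcal G)$, put $S=S_j$, and choose $k\in\mathrm{pa}(j)\setminus S$.

Under the uniform law on $I$, the function $f^\star_{kj}$ deviates from its median by at least $\mu^2$ in mean square and by at most $4C_0$ pointwise. The deviation is therefore at least $\mu/2$ on a set of measure at least $c\mu^2$. Hence there are sets $I_+,I_-\subseteq I$, each of measure at least $c\mu^2$, with
$$\inf_{I_+}f^\star_{kj}-\sup_{I_-}f^\star_{kj}\ge\mu/2 .$$

Fix $x_S\in[0,1]^S$, and let $\Xi(y)=\mathsf p(x_j=y\mid x_S)/\varphi_j(y)$. Put $O=\mathrm{pa}(j)\setminus(S\cup\{k\})$, and apply (4) to $\{j,k\}\cup S\cup O$. The factor for $j$ is deterministic. When $x_k\in I$ and $x_O\in[0,1]^O$, the other factors are bounded below uniformly in $y$. Since $\mathsf p(x_S)\le C$,
$$\Xi(y)\ge c\int_{[0,1]^O}\int_I e^{yf_j^\star(x)/\sigma_j^{\star2}}\,dx_k\,dx_O\ge c\,e^{by}\int_Ie^{yf^\star_{kj}(x_k)/\sigma_j^{\star2}}\,dx_k .$$
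The second inequality is Jensen's inequality in $x_O$, and $b$ does not depend on $y$.

Define $\psi(y)=\log\Xi(y)+\log\Xi(-y)$ for $y\ge0$. Restrict the last integral to $I_+$ for $y$ and to $I_-$ for $-y$. Together with Lemma 5(2), this gives
$$c\mu y+4\log\mu-C\ \le\ \psi(y)\ \le\ C(1+y).\tag{18}$$
Because $\mathsf q_j$ is Gaussian, there is an affine function $\chi$ such that
$$\ell_j(y,x_S)+\ell_j(-y,x_S)=\psi(y)-\chi(y^2).$$

Let $t=C_1\mu^{-5/4}\ge2$, with $C_1$ a large constant. Suppose there were points $y_1\in[0,1]$, $y_2\in[t,t+1]$ and $y_3\in[t^2,t^2+1]$ with $|\ell_j(\pm y_i,x_S)|\le1$ for both signs and all $i$. Write $y_2^2=(1-a)y_1^2+ay_3^2$, where $0\le a\le4/t^2$. The upper bound in (18) gives
$$\psi(y_2)\le(1-a)\psi(y_1)+a\psi(y_3)+4\le C .$$
The lower bound gives $\psi(y_2)\ge cC_1\mu^{-1/4}+4\log\mu-C$. For large $C_1$, these bounds contradict each other for every $\mu\in(0,2C_0]$.

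So one of the three intervals contains no such point. For every $x_S\in[0,1]^S$, the set $\{y:|y|\le t^2+1,\ |\ell_j(y,x_S)|>1\}$ thus has Lebesgue measure at least one. Lemmas 6 and 5(1) now give
$$\mathcal H(\ell_j)\ge c\,\mathbb P(|\ell_j(X)|>1)\ge e^{-Ct^4},$$
which is (8). $\square$

## D Proof of Theorem 1

We may take $\rho\le1$. With $C$ large, the condition $Ce_n<\lambda_n^2\le\rho$ then makes $e_n$ small enough for Appendix B.2. We work on the events of Lemmas 8 and 9, which hold together with probability at least $1-1/p$.

Write $D=D(\mathcal G)$ and $M=M(\mathcal G)$. We first show that, for suitable constants in the definition of $\rho$,
$$\mathcal L_n(\mathcal G)-\mathcal L_n(\mathcal G^\star)\ge2K\rho\,|M|-Ce_n|D|\qquad\text{for all }\mathcal G\in\mathbb G.\tag{19}$$
The terms with $j\notin D$ cancel exactly on the left. By Lemma 8(2), there is a grid model $\mathsf q$ on $\mathcal G$ such that
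$$\mathcal L_n(\mathcal G)-\mathcal L_n(\mathcal G^\star)\ge2P_n\log(\mathsf p/\mathsf q)-Ce_n|D|.\tag{20}$$

***Step I: cases (A) and (B).*** In case (A), average the first two bounds of Lemma 9 and apply (7). In case (B), combine the first bound with (8). Inserting the result in (20) gives (19). In case (B), constant factors are absorbed in the exponent because $\mu\le2C_0$.

***Step II: case (C).*** Suppose first that $\mathcal G\cup\mathcal G^\star$ is acyclic. The mean functions of $\mathsf q$ are bounded, so the formula for the Hellinger distance between two Gaussians gives
$$\mathcal H\big(\log(\mathsf p_j/\mathsf q_j)\big)\ge2\,\mathbb E\Big[1-\exp\Big\{-\frac{(f_j^\star-g_j)^2}{4(\sigma_j^{\star2}+\sigma_j^2)}\Big\}\Big]\ge c\,\mathbb E(f_j^\star-g_j)^2 .$$
After centering, each component of $f^\star_j-g_j$ is a multiple of a member of $\mathcal F_{kj}$. For $j\in M$, compatibility bounds the right side below by $cV_{\min}$. Lemma 9(3) and (20) then give (19).

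Suppose next that $\mathcal G\cup\mathcal G^\star$ has a cycle. We use one more event. Give the variable $b_{rkj}(X_k)$ the index $r$, and give $1$, $X_j$ and $\epsilon_j$ the index one. Products of two such variables are uniformly sub-exponential.

For a fixed $j$ and a product with indices $r$ and $r'$, Bernstein's inequality bounds the deviation of its sample mean by $Crr'\sqrt{\log p/n}$, except with probability $2p^{-C_2rr'}$. Here we used $\log p\le n$, and $C_2$ can be made arbitrarily large by increasing $C$. A union bound over $j,k,k',r,r'$ shows that all these bounds hold with probability at least $1-1/p$.

Each fitted residual is a linear combination of these variables. By the Sobolev constraint and the bound on the intercept, the sum of its absolute coefficients, weighted by their indices, is at most $C$. Together with Lemma 8(1), this gives
$$\widehat\nu_j(S_j)\ge\nu_j(S_j)-C\sqrt{\log p/n},\qquad\widehat\nu_j(\mathrm{pa}(j))\le\sigma_j^{\star2}+C\sqrt{\log p/n}+Ce_n .$$
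Lemma 5(3) gives $\nu_j(S_j)\ge c$, and $\nu_j(\mathrm{pa}(j))=\sigma_j^{\star2}$. Taking logarithms and summing over $D$,
$$\mathcal L_n(\mathcal G)-\mathcal L_n(\mathcal G^\star)\ge p\xi-Cp\sqrt{\log p/n}-Ce_n|D|\ge p\xi/2-Ce_n|D| .$$
Since $|M|\le s^\star$, this proves (19).

***Step III: adding the penalty.*** Suppose $\mathcal G$ omits $a$ true edges and has $b$ false edges. Then $\mathrm{SHD}(\mathcal G)=a+b$, $a\le K|M|$ and $|D|\le a+b$. By (19) and $\lambda_n^2\le\rho$,
$$F_n(\mathcal G)-F_n(\mathcal G^\star)\ge2\rho a+\lambda_n^2(b-a)-Ce_n(a+b)\ge(\lambda_n^2-Ce_n)(a+b).$$
This is (2), and it gives Part 1. Part 2 follows because $F_n(\widehat{\mathcal G}^{\rm early})\le F_n(\mathcal G^\star)+\tau^{\rm early}$. $\square$
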